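# Universality of the dissipationless initial distributions in quantum state preparation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical stochastic map can be carried out without dissipation for any initial distribution known to the designer. We ask what replaces this fact for a simple quantum operation, which overwrites a classical input $x$ with a prescribed pure state $\psi_x$. We allow any finite heat bath and any unitary driving, in the limit of vanishing error. We show that the least mean heat is a quantum version of Körner's entropy for the graph of non-orthogonal outputs. We then study the full-support initial distributions at which dissipation can be made to vanish. For outputs proportional to integer vectors and a connected graph, we classify the sets these distributions form, after restriction to designated inputs, rescaling and closure. Among subsets of the simplex that meet its interior, they are exactly those cut out by rational half-spaces that can be enumerated with a halting oracle. In particular, there is one fixed operation for which such distributions exist, but in every one of them the relative frequency of two particular inputs is Chaitin's $\Omega$. No algorithm evaluates the minimal dissipation of that operation, as a function of the initial distribution, to arbitrary requested precision.

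## I. Introduction

Nonequilibrium statistical physics divides the work spent on information processing into two parts. One part is stored as free energy and can be recovered. The other, the *dissipated work*, is lost for good [1]. For classical systems no logical operation makes this loss necessary: given a stochastic map and a distribution over its inputs, there are processes that implement the map and dissipate arbitrarily little [2].

Kolchinsky and Wolpert determined what happens when such a process receives a different distribution [3]. They called a distribution that minimizes dissipation a *prior*. For a prior of full support, they proved that the extra dissipation equals the contraction of the relative entropy between the actual distribution and the prior. This identity also holds for quantum processes [4, 5]. Classically the designer may choose the prior freely, for instance to minimize the worst-case cost [6].

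Related research shows that this freedom is lost in quantum mechanics. Bedingham and Maroney proved that an operation on quantum signal states generally has an unavoidable excess cost [7]. They left open how to attain the minimum, and their theorem excludes cases with certain spectral degeneracies. Other analyses determine the work of quantum operations up to error-dependent terms [8], or in the limit of many copies [9].

Here we fix the operation and ask which priors remain available. We consider operations that overwrite a classical input with a pure state, and obtain three results.

First, we find the minimal dissipation for every initial distribution, optimized over all finite baths in the limit of vanishing error (Theorem 1). The corresponding heat is a quantum form of graph entropy [10]. It depends only on which pairs of outputs are non-orthogonal.

Second, when the graph of these pairs is connected, we identify the full-support distributions at which the minimal dissipation vanishes (Theorem 2). They are given by the traces of projections that solve one linear equation and can be approximated by matrices.

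Our main result (Theorem 3) says that this set is as unconstrained as it could be. When the outputs are proportional to integer vectors, the closure of the set is convex and can be described with the help of a halting oracle. We prove that *every* set of distributions with these two properties and a full-support point occurs, as the set of relative frequencies of designated inputs of a single operation. A finite list of integer vectors can therefore force the prior to contain an uncomputable number.

This should be distinguished from undecidability results for families of problems. The theorem $\mathrm{MIP}^*=\mathrm{RE}$ [11], which we use, concerns games of growing size, as do its refinement in [12] and its application to channel capacities in [13]. Its relevance to channels with a maximally mixed environment follows from work of Haagerup and Musat [14]. Exact membership in a correlation set of fixed size is also undecidable [15], but that does not prevent one from computing the distance to the set to any precision. Our result concerns one fixed operation, excludes approximation, and gives a complete classification. In form it resembles the classification of entropies of multidimensional shifts of finite type [16].

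The main technical step replaces an infinite computable list of operator constraints by a finite list, preserving both traces and approximability by matrices. It is an analogue of Higman's embedding theorem [17]; see [18] for a related embedding of $*$-algebras. It uses a presentation due to Baumslag [19], and the idea of running a machine on the random tape of a lamplighter group, which appears in work of Grabowski [20].

## II. Formal Background

Let $X$ be a finite set of inputs, stored as orthonormal states $|x\rangle$ of a system with Hilbert space $\mathbb C^X$. A **preparation** assigns to each $x$ a unit vector $\psi_x$ of the same system. We write $\Psi_x=|\psi_x\rangle\langle\psi_x|$ and identify the span of the $\psi_x$ with $\mathbb C^d$.

The **overlap graph** $G$ joins distinct inputs, written $x\sim y$, when $\langle\psi_x|\psi_y\rangle\ne0$. The preparation is **connected** if $G$ is connected. It is **integral** if each $\psi_x$ is a multiple of a vector in $\mathbb Z^d$. An initial distribution $p$ has mean output $\rho_p=\sum_xp_x\Psi_x$, and is **balanced** if $\rho_p=\mathbb 1/d$.

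We set $kT=1$. The symbol $S$ denotes Shannon or von Neumann entropy, and $D$ denotes relative entropy.

A **process** consists of a finite-dimensional bath with any Hamiltonian $H_B$, initially in its Gibbs state $\gamma$, and any unitary $U$ on system and bath. On input $x$ the final state is
$$\Gamma_x=U(|x\rangle\langle x|\otimes\gamma)U^\dagger,$$
with system marginal $\sigma_x$ and bath marginal $\beta_x$. The **error** of the process is $\max_x(1-\operatorname{tr}\Psi_x\sigma_x)$. Nothing is required of it on superpositions of inputs.

The heat released to the bath is $Q(x)=\operatorname{tr}H_B(\beta_x-\gamma)$. The **dissipation** is
$$W_d(p)=S\Big(\sum_xp_x\sigma_x\Big)-S(p)+\sum_xp_xQ(x),\tag{1}$$
and it is non-negative [21]. The **minimal dissipation** of the preparation is
$$W_*(p)=\lim_{\eta\downarrow0}\ \inf\{W_d(p):\text{processes with error at most }\eta\}.$$
A **reversible prior** is a distribution $q$ of full support with $W_*(q)=0$.

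To describe limits of large baths we use von Neumann algebras with separable predual and a faithful normal tracial state $\tau$. Such an algebra is **embeddable** if it has a trace-preserving embedding into an ultrapower $\mathcal R^{\mathcal U}$ of the hyperfinite II$_1$ factor. Equivalently, the moments of every finite tuple in it can be approximated by bounded tuples of matrices under the normalized trace. We use the following standard facts [22–24].

* **(F1)** Embeddability is preserved by subalgebras, weighted direct sums, tensor products, nonzero corners with normalized trace, and separable subalgebras of ultraproducts.
* **(F2)** Matrix approximations of projections, and of partitions of the identity into projections, can be chosen to be of the same kind.
* **(F3)** Finite-dimensional algebras, and von Neumann algebras of countable amenable groups, are hyperfinite. A hyperfinite algebra is embeddable, and any two of its embeddings into $\mathcal R^{\mathcal U}$ are unitarily conjugate.

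## III. Dissipation due to overlapping outputs

Call finite-dimensional states $(\beta_x)_{x\in X}$ a **representation** of $G$ if $\beta_x\beta_y=0$ whenever $x\sim y$. Define
$$\chi(p,\beta)=S\Big(\sum_xp_x\beta_x\Big)-\sum_xp_xS(\beta_x),\qquad H_G(p)=\inf_{\text{representations}}\chi(p,\beta).$$
Restricting the infimum to commuting states gives Körner's graph entropy [10].

**Theorem 1.** *For every preparation and every distribution $p$,*
$$W_*(p)=H_G(p)+S(\rho_p)-S(p).\tag{2}$$

*Proof.* For the lower bound, consider processes with error $\eta\to0$, and put $\omega=\sum_xp_x\beta_x$. Subadditivity gives $S(\gamma)=S(\Gamma_x)\le S(\sigma_x)+S(\beta_x)$. Hence
$$\sum_xp_xQ(x)=S(\omega)-S(\gamma)+D(\omega\Vert\gamma)\ge\chi(p,\beta)-\sum_xp_xS(\sigma_x).$$
The last sum tends to zero.

The gentle measurement lemma gives $\Vert\Gamma_x-\Psi_x\otimes\beta_x\Vert_1\le4\sqrt\eta$. The states $\Gamma_x$ are mutually orthogonal, so for $x\ne y$ the fidelity of $\Psi_x\otimes\beta_x$ and $\Psi_y\otimes\beta_y$ tends to zero. Fidelity is multiplicative, and therefore $\Vert\beta_x-\beta_y\Vert_1\to2$ whenever $x\sim y$. Lemma 5 in Appendix A then gives $\liminf\chi(p,\beta)\ge H_G(p)$, whatever the bath dimensions. Substituting in Eq. (1) proves the lower bound.

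For the upper bound, fix a representation $(\beta_x)$ on a space $A$, a full-rank state $\omega$ on $A$, and $\epsilon>0$. We use a chain of thermal systems as in [21]. Put
$$\beta_x^\epsilon=(1-\epsilon)\beta_x+\epsilon\omega,\qquad \omega_{x,j}=(1-j/n)\beta_x^\epsilon+(j/n)\omega .$$
The bath consists of $A$, with Gibbs state $\omega$, and of copies $A_{x,j}$ with Gibbs states $\omega_{x,j}$, for $x\in X$ and $0\le j<n$. Write $A_{x,n}=A$.

Controlled on $x$, move the content of $A_{x,0}$ to $A$, and the content of each $A_{x,j+1}$ to $A_{x,j}$. This permutation preserves the entropy of the bath, so it releases heat
$$D(\beta_x^\epsilon\Vert\omega)+\sum_{j<n}D(\omega_{x,j+1}\Vert\omega_{x,j})\le D(\beta_x\Vert\omega)+O(1/n).$$

Next apply a unitary that sends $|x\rangle\otimes\xi$ to $\psi_x\otimes\xi$ for all $x$ and all $\xi\in\operatorname{supp}\beta_x$. It exists because, for $x\ne y$, either the two outputs or the two supports are orthogonal. It changes the heat by at most $\epsilon\Vert\ln\omega\Vert$, and the resulting error is at most $\epsilon$.

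Let $n\to\infty$ and then $\epsilon\to0$. The infimum of $\sum_xp_xD(\beta_x\Vert\omega)$ over $\omega$ is $\chi(p,\beta)$, which proves the upper bound. ∎

To describe the zeros of Eq. (2), consider projections $P_x$ in an embeddable algebra such that
$$\sum_{x\in X}\Psi_x\otimes P_x=\mathbb 1_d\otimes1.\tag{3}$$
Let $\mathcal Z$ be the set of vectors $(\tau(P_x)/d)_{x\in X}$ obtained in this way. Taking the trace of Eq. (3) shows that these are distributions. By (F1), $\mathcal Z$ is compact and convex.

**Theorem 2.** *A distribution $p$ lies in $\mathcal Z$ if and only if it is balanced and $W_*(p)=0$. For a connected preparation, the reversible priors are exactly the full-support points of $\mathcal Z$.*

The proof is in Appendix B. By convexity, if a connected preparation has any reversible prior, then $\mathcal Z$ is the closure of the set of reversible priors.

## IV. Discussion of reversible priors

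Theorem 1 has a direct interpretation. Distinct inputs are perfectly distinguishable, and unitary evolution keeps them so. Whenever two outputs overlap, the bath must retain the distinction. The minimal heat is the least information about the input that the bath can hold while doing so. If the input were kept alongside the output, $G$ would have no edges and this cost would disappear.

If all pairs of outputs overlap, then $H_G(p)=S(p)$ and $W_*(p)=S(\rho_p)$. Overlap alone does not force dissipation, however. For the four qubit states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$, Eq. (3) says that $P_0=P_1=1-P_+=1-P_-$. The reversible priors are then the full-support distributions with $q_0=q_1$ and $q_+=q_-$. In general, a reversible prior of a connected preparation has a completely degenerate mean output, which places it among the exceptional cases of [7].

The terms of Eq. (3) are projections that sum to the identity, so they are mutually orthogonal. Thus $P_xP_y=0$ for $x\sim y$. Finite-dimensional families with this property are known as projective packings of a graph [25].

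Reversible priors play the same role as the priors of [3]. Let $q$ be one, and take any sequence of processes whose error and dissipation $W_d(q)$ tend to zero. Then for every distribution $r$,
$$W_d(r)\longrightarrow D(r\Vert q)-D(\rho_r\Vert\rho_q).\tag{4}$$
Indeed, the two sides differ by $L(r)+o(1)$, where $L$ is a linear function depending on the process and $L(q)\to0$. At the distributions $q\pm\lambda(r-q)$, the right side is $O(\lambda^2)$ and the left side is non-negative. Hence $\limsup|L(r-q)|=O(\lambda)$ for every small $\lambda>0$, and so $L(r)\to0$.

Knowing the reversible priors therefore amounts to knowing all limiting dissipation functions that vanish at some distribution of full support.

## V. The priors of a single operation

Let $V$ be a finite set and $\Delta_V$ its probability simplex. Call $C\subseteq\Delta_V$ **admissible** if there is a computable sequence of closed rational half-spaces $\Lambda_i$ and Turing machines $M_i$ with
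$$C=\Delta_V\cap\bigcap_{i:\ M_i\text{ never halts}}\Lambda_i.\tag{5}$$
Equivalently, $C$ is cut out by a family of rational half-spaces that can be enumerated with a halting oracle. Examples include rational polytopes and ellipsoids, and convex bodies with a computable support function.

**Theorem 3.** *Let $|V|\ge2$, and let $C\subseteq\Delta_V$ contain a distribution of full support. The following are equivalent.*

*(a) $C$ is admissible.*

*(b) There is a connected integral preparation with $V\subseteq X$ such that $C$ is the closure of*
$$\{(d\,q_v)_{v\in V}: q\text{ is a reversible prior}\}.$$

In (b), each reversible prior gives $V$ total probability $1/d$. The vector $(d\,q_v)_{v\in V}$ is thus the prior conditioned on the input lying in $V$.

The proof occupies Appendices C–E. Each condition in Eq. (5) is first expressed by finitely many relations among operators. The infinite list of relations is then compressed into a finite one. Finally, the finite list is converted into vectors $\psi_x$ for which it becomes Eq. (3).

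Chaitin's halting probability $\Omega\in(0,1)$ is the limit of a computable increasing sequence of rationals $\Omega_k$, and is not computable [26].

**Corollary 4.** *There is a connected integral preparation, with two designated inputs $1$ and $2$, such that:*

*(i) Reversible priors exist, and each satisfies $q_1/(q_1+q_2)=\Omega$. In particular, $W_*(p)>0$ for every computable $p$ of full support.*

*(ii) No algorithm, given a rational distribution $p$ and a rational $\epsilon>0$, always returns $W_*(p)$ to within $\epsilon$.*

*Proof.* For each rational half-space $\Lambda$ and each $n$, take the machine that halts on finding $k\ge n$ with $(\Omega_k,1-\Omega_k)\notin\Lambda$. For these pairs, Eq. (5) defines $C=\{(\Omega,1-\Omega)\}$. Theorem 3 gives (i).

For (ii), note that $\chi(p,\beta)$ is $S(p)$ minus the conditional entropy of $x$ in the state $\sum_xp_x|x\rangle\langle x|\otimes\beta_x$. By the Alicki–Fannes inequality [27], it has a computable modulus of continuity in $p$ that depends only on $|X|$. By Eq. (2), $W_*$ has such a modulus too.

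An algorithm as in (ii) would therefore make
$$F(p)=W_*(p)+\Vert\rho_p-\mathbb 1/d\Vert_1$$
a computable function on the simplex. Its zero set is $\mathcal Z$. For rational $\theta\in(0,1)$, the minimum of $F$ over $\{p:dp_1\ge\theta\}$ is positive exactly when $\theta>\Omega$. We could then enumerate the rational upper bounds on $\Omega$, which would make $\Omega$ computable. ∎

Several caveats apply. The preparations we construct are very large, and we give no quantitative lower bound on $W_*$ outside $\mathcal Z$. In (ii), the precision must be part of the input, since a finite table suffices at any fixed precision. Finally, the corollary concerns the optimum over all finite baths. Finding the prior of one specified process remains the convex problem described in [3].

## VI. Conclusion

For operations that overwrite a classical input with a pure state, we have expressed the minimal dissipation through a quantum graph entropy. For connected integral preparations, we have also classified the constraints that thermodynamic reversibility can place on the frequencies of designated inputs. They can be any convex constraints that admit a full-support distribution and can be listed with a halting oracle.

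For a classical map, a designer who knows the initial distribution can always avoid dissipation. For a quantum preparation, the operation itself restricts the distributions for which this is possible, and it can restrict them to distributions that no algorithm can produce.

## Appendix A: Nearly orthogonal bath states

**Lemma 5.** *Consider a sequence of families $(\beta_x)$, of arbitrary finite dimensions, with $\Vert\beta_x-\beta_y\Vert_1\to2$ for all $x\sim y$. Then $\liminf\chi(p,\beta)\ge H_G(p)$.*

*Proof.* For each edge, optimal state discrimination gives projections $\Pi_{xy}+\Pi_{yx}=1$ with $\operatorname{tr}\beta_x\Pi_{yx}\to0$ and $\operatorname{tr}\beta_y\Pi_{xy}\to0$. Put $N_x=\sum_{y\sim x}\Pi_{yx}$. Choose positive numbers $\epsilon\to0$ along the sequence, with $\operatorname{tr}\beta_xN_x\le\epsilon$ for all $x$.

Let $K_x$ be the spectral subspace on which $N_x\le\sqrt\epsilon$, and let $J_x$ be its inclusion map. By Markov's inequality, $\beta_x$ has weight at least $1-\sqrt\epsilon$ on $K_x$. For $x\sim y$,
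$$\Vert J_x^\dagger J_y\Vert\le\Vert\Pi_{yx}J_x\Vert+\Vert\Pi_{xy}J_y\Vert\le\delta:=2\epsilon^{1/4}.$$

Consider the block matrix on $\bigoplus_xK_x$ with diagonal blocks $|X|\delta\,\mathbb 1$, blocks $-J_x^\dagger J_y$ on edges, and zero elsewhere. It is positive by diagonal dominance, so its blocks can be written as $E_x^\dagger E_y$. The maps
$$J'_x=(J_x\oplus E_x)/\sqrt{1+|X|\delta}$$
are isometries. They have orthogonal ranges on edges, and $\Vert J'_x-J_x\oplus0\Vert\to0$.

Compress $\beta_x$ to $K_x$, normalize, and apply $J'_x$. This gives a representation $(\beta'_x)$ with $\Vert\beta'_x-\beta_x\oplus0\Vert_1\to0$. The Alicki–Fannes inequality does not involve the dimension of the conditioning system, so $\chi(p,\beta')-\chi(p,\beta)\to0$. ∎

## Appendix B: Proof of Theorem 2

Suppose $p\in\mathcal Z$. Applying $\mathrm{id}\otimes\tau$ to Eq. (3) shows that $p$ is balanced. By (F2), there are $N\times N$ projections $P'_x$ whose normalized traces tend to $dp_x$, with $N^{-1}\operatorname{tr}P'_xP'_y\to0$ on edges.

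For $p_x>0$ put $\beta_x=P'_x/\operatorname{tr}P'_x$. Give each remaining input a pure state in its own new dimension. Lemma 5 applies to these states, and
$$\chi(p,\beta)\le\sum_{x:\,p_x>0}p_xD(\beta_x\Vert\mathbb 1/N)\longrightarrow S(p)-\ln d.$$
Thus $W_*(p)=0$ by Eq. (2).

Conversely, suppose $W_*(p)=0$. Choose representations with $\chi(p,\beta)\to H_G(p)$, and put
$$\omega=\sum_xp_x\beta_x,\qquad\Gamma=\sum_xp_x\Psi_x\otimes\beta_x.$$
The terms of $\Gamma$ have orthogonal supports, so
$$D(\Gamma\Vert\rho_p\otimes\omega)=\chi(p,\beta)+S(\rho_p)-S(p)\to0.$$
Let $\Pi_x$ be the support projection of $\beta_x$. Then $(\Psi_x\otimes\Pi_x)\Gamma=p_x\Psi_x\otimes\beta_x$, and Pinsker's inequality gives
$$\Vert\Psi_x\rho_p\otimes\Pi_x\omega-p_x\Psi_x\otimes\beta_x\Vert_1\to0.\tag{6}$$

Tracing out the second factor shows that $\psi_x$ is an eigenvector of $\rho_p$ whenever $p_x>0$. Non-orthogonal eigenvectors have equal eigenvalues. Hence $p$ is balanced if it has full support and $G$ is connected. It remains to prove that $p\in\mathcal Z$ when $p$ is balanced.

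In that case Eq. (6) reads $\Vert\Pi_x\omega-dp_x\beta_x\Vert_1\to0$. Therefore
$$\operatorname{tr}\Pi_x\omega\to dp_x,\qquad\Vert[\Pi_x,\omega]\Vert_1\to0.$$

We now use Connes' spectral decomposition argument [22]. His inequality, combined with that of Powers and Størmer [28], states that any two density matrices satisfy
$$\int_0^\infty\Vert 1_{>\lambda}(\omega)-1_{>\lambda}(\omega')\Vert_{\rm HS}^2\,d\lambda\le2\Vert\omega-\omega'\Vert_1^{1/2}.$$
Write $E_\lambda=1_{>\lambda}(\omega)$, and take $\omega'=(1-2\Pi_x)\omega(1-2\Pi_x)$. We obtain $\int\Vert[\Pi_x,E_\lambda]\Vert_{\rm HS}^2\,d\lambda\to0$.

Form the direct sum of the matrix algebras on the finitely many distinct nonzero ranges of $E_\lambda$. Give it the trace $\int\operatorname{tr}(\cdot)\,d\lambda$, which is normalized because $\int E_\lambda\,d\lambda=\omega$. The positive contractions $\tilde P_x=(E_\lambda\Pi_xE_\lambda)_\lambda$ have trace $\operatorname{tr}\Pi_x\omega$. By the commutator bound, $\tilde P_x^2-\tilde P_x$ tends to zero in the tracial 2-norm, as does $\tilde P_x\tilde P_y$ for $x\sim y$.

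In an ultraproduct they become projections with $\tau(P_x)=dp_x$ and $P_xP_y=0$ on edges. The projections $\Psi_x\otimes P_x$ are then mutually orthogonal, and their normalized traces sum to one. This is Eq. (3). ∎

## Appendix C: From relations to preparations

A **system** has countably many projection variables and unitary variables, subject to relations of three types.

* **(R1)** Finitely many listed projections commute, and their joint spectrum lies in a given set of bit strings.
* **(R2)** $uPu^\dagger=P'$, for a unitary $u$ and projections $P,P'$.
* **(R3)** $uu'=u'u$, for unitaries $u,u'$.

Every system contains distinguished projections $e_v$, $v\in V$, and the relation $\sum_ve_v=1$. Solutions are always taken in embeddable algebras. The **range** of a system is the set of vectors $(\tau(e_v))_{v\in V}$ over its solutions.

We freely use auxiliary variables to name conjugates of projections and Boolean functions of commuting projections. An *involution* means $1-2P$ for a projection variable $P$. A system is in **partition form** if it has only projection variables and each relation says that a sum of them equals $1$.

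The next reduction follows ideas of Slofstra [29] and Fritz [30].

**Lemma 6.** *From any finite system one can compute a finite system in partition form with the same range.*

*Proof.* We first remove the unitaries, temporarily allowing anticommutation relations. For each unitary variable $u$, introduce involutions $X_u,Z_u,\hat u$. Require $Z_u$ to anticommute with $X_u$ and with $\hat u$. Require $X_u$ and $Z_u$ to commute with all original projection variables, and with $X_{u'},Z_{u'},\hat u'$ for $u'\ne u$.

In a solution, the algebra factors into one qubit for each $u$ and a commutant that contains the original projections. Moreover,
$$\hat u=|0\rangle\langle1|_u\otimes u+|1\rangle\langle0|_u\otimes u^\dagger$$
for a unitary $u$ in that commutant. Relation (R3) holds exactly when $\hat u$ and $\hat u'$ commute. Relation (R2) holds exactly when $\hat u$ commutes with
$$|0\rangle\langle0|_u\otimes P'+|1\rangle\langle1|_u\otimes P.$$
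This last projection can be defined by (R1) relations, by first naming its two orthogonal summands. Conversely, a solution of the original system gives a solution of the new one after tensoring with qubits.

Next replace each anticommutation relation $AB=-BA$ by a Mermin–Peres square [31]. This is a $3\times3$ array of involutions that commute within each row and column. Every row and column has product $1$, except the third column, which has product $-1$. All these conditions are of type (R1).

Put $A,B$ in positions $(1,1),(2,2)$, and let $A',B'$ be the entries in positions $(1,2),(2,1)$. The entry $(3,3)$ equals both $(A'B)(AB')$ and $-(A'A)(BB')$, so $AB=-BA$. Conversely, if $AB=-BA$, take $A',B'$ to be anticommuting Pauli matrices on a new qubit. The remaining entries are then determined and satisfy the conditions.

Finally, consider an (R1) relation on $P_1,\dots,P_k$. Introduce a projection $P_\alpha$ for each allowed string $\alpha$, and impose
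$$\sum_\alpha P_\alpha=1,\qquad P_i+\sum_{\alpha:\,\alpha_i=0}P_\alpha=1\quad(1\le i\le k).$$
Projections that sum to $1$ are mutually orthogonal, so these equations express the same constraint. ∎

**Lemma 7.** *Let $|V|\ge2$. If the range $C$ of a finite system contains a full-support point, then $C$ satisfies Theorem 3(b).*

*Proof.* Put the system in partition form. Replace every occurrence of a variable $P$ by a new copy $P'$, and add the relations $P+P''=1$ and $P''+P'=1$ with another new variable $P''$. Also retain $\sum_ve_v=1$. Now no variable is repeated in a relation, and two relations share at most one variable.

Delete all variables that vanish in every solution. No $e_v$ is deleted. Call two variables adjacent if they share a relation, and keep only the connected component containing the $e_v$. The other components have solutions and share no variables with this one. By taking tensor products, we see that discarding them does not change the range.

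Let $d$ be the number of remaining relations, and use them to index the coordinates of $\mathbb C^d$. For a variable $j$, let $I_j$ be the set of relations containing it. Choose an orthogonal basis of $\mathbb C^{I_j}$ consisting of integer vectors with no zero coordinate:

* if $|I_j|=1$, use $(1)$;
* if $|I_j|=2$, use $(1,\pm1)$;
* if $|I_j|\ge3$, use the columns of $|I_j|\mathbb 1-2\mathbb J$, where $\mathbb J$ is the all-ones matrix.

Normalize these vectors and call them $\psi_{j,s}$. They span $\mathbb C^d$ and define an integral preparation with inputs $(j,s)$.

Adjacent variables share exactly one relation, so every vector of one overlaps every vector of the other. The variables form a connected graph with at least two vertices. Hence the preparation is connected.

Suppose that projections $P_{j,s}$ solve Eq. (3), and set $T_j=\sum_s\Psi_{j,s}\otimes P_{j,s}$. Each off-diagonal entry of $\sum_jT_j$ receives a contribution from at most one $j$. Thus every $T_j$ is diagonal.

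Compare coordinates in the identity $T_j(\psi_{j,s}\otimes1)=\psi_{j,s}\otimes P_{j,s}$. It shows that each diagonal entry of $T_j$ indexed by $I_j$ equals $P_{j,s}$, for every $s$. Therefore $P_{j,s}=P_j$ is independent of $s$, and the diagonal of Eq. (3) states exactly the relations of the system. Conversely, any solution $(P_j)$ of the system solves Eq. (3) with $P_{j,s}=P_j$.

Identify $v$ with the input $(e_v,1)$. We have shown that $C=\{(dp_v)_{v\in V}:p\in\mathcal Z\}$. Each variable is nonzero in some solution, so the convex set $\mathcal Z$ has a full-support point. Theorem 2 completes the proof. ∎

## Appendix D: Compressing infinitely many relations

A **counter** consists of a projection $m$ and unitaries $t,s,b$. Write $m_i=t^imt^{-i}$ and $A_i=1-2m_i$ for $i\in\mathbb Z$. The relations are
$$st=ts,\quad A_0A_1=A_1A_0,\quad sA_0s^\dagger=A_0A_1,\quad bs=sb,\quad bA_0b^\dagger=-A_0.\tag{7}$$
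They form a finite list of relations of types (R1)–(R3). The first three are Baumslag's [19]. A *cylinder of length $k$* is a product of factors $m_i$ or $1-m_i$ over $k$ distinct indices.

**Lemma 8.** *Eq. (7) has an embeddable solution. In every solution the $m_i$ commute. Moreover, if $T$ commutes with $t$ and $b$, and $\pi$ is a cylinder of length $k$, then*
$$\tau(T\pi)=2^{-k}\tau(T).\tag{8}$$

*Proof.* We have $sA_is^\dagger=A_iA_{i+1}$ for all $i$. Suppose that $A_i$ and $A_j$ commute for $|i-j|\le k$, as they do for $k=1$. Conjugation by $s$ shows that $A_0A_1$ commutes with $A_kA_{k+1}$. All pairs among these four factors are known to commute except $A_0,A_{k+1}$, so that pair commutes as well. Translating by $t$ completes the induction.

The unitary $b$ anticommutes with $A_0$ and with $sA_0s^\dagger=A_0A_1$, so it commutes with $A_1$. If it commutes with $A_j$, then it commutes with $sA_js^\dagger$, and hence with $A_{j+1}$. Thus it commutes with every $A_j$ for $j\ge1$.

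Let $I\subset\mathbb Z$ be finite and nonempty, with least element $i$. The unitary $t^ibt^{-i}$ commutes with $T$ and anticommutes with $\prod_{j\in I}A_j$. Hence $\tau(T\prod_{j\in I}A_j)=0$. Expanding $\pi$ gives Eq. (8).

For existence, take the metabelian group
$$\mathbb F_2[\zeta^{\pm1},(1+\zeta)^{-1}]\rtimes\mathbb Z^2.$$
Here $t$ and $s$ act by multiplication by $\zeta$ and $1+\zeta$, and $A_0$ is the element $1$ of the additive group. Its von Neumann algebra satisfies the first three relations, and embeds in $\mathcal R^{\mathcal U}$ by (F3).

The powers $(1+\zeta)^k$, $k\in\mathbb Z$, are linearly independent. So $A_0$ and $s$ generate the lamplighter group $\mathbb Z_2\wr\mathbb Z$. This group has a character taking $A_0$ to $-1$ and $s$ to $1$. Consequently $A_0\mapsto-A_0$, $s\mapsto s$ defines a trace-preserving automorphism of its hyperfinite von Neumann algebra. By (F3), some unitary $b\in\mathcal R^{\mathcal U}$ implements it. ∎

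For a counter, define $\ell_n=(1-m_0)\cdots(1-m_{n-1})m_n$ for $n\ge0$. These projections are orthogonal and have traces $2^{-n-1}$. Therefore
$$\sum_{n\ge0}\ell_n=1,\qquad\ell_0=m,\qquad\ell_{n+1}=(1-m)\,t\ell_nt^\dagger.\tag{9}$$

**Proposition 9.** *For every computable sequence of finite systems with the same set $V$, there is one finite system whose range is the intersection of their ranges.*

*Proof.* **Step 1: one list of relations.** Put each system in partition form. We can arrange that every relation has three terms, with repetitions allowed. The relation $O+O+O'=1$ forces $O=0$, which lets us pad short relations. A long relation is shortened by naming $P_1+P_2$ as $P'$, using $P_1+P_2+P''=1$ and $P''+P'+O=1$.

Take the union of the systems, identifying only the variables $e_v$. Its range is the intersection of the ranges. Indeed, by (F3), solutions with equal values of $\tau(e_v)$ can be embedded in $\mathcal R^{\mathcal U}$ and conjugated so that their projections $e_v$ agree.

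Identify $V$ with an initial segment of $\mathbb N$, and number the variables $F_0,F_1,\dots$ so that $F_v=e_v$. The relations become
$$F_{j_1(k)}+F_{j_2(k)}+F_{j_3(k)}=1\qquad(k\in\mathbb N),\tag{10}$$
for total computable functions $j_1,j_2,j_3$.

**Step 2: a register machine.** A register machine has finitely many states and $g$ registers holding natural numbers. Each instruction either increments a register, or tests a register and decrements it if it is nonzero. Such machines compute all computable functions [32].

Choose a deterministic one with $g\ge2$, start states $1,2,3$, and halting states $h$ and $h_v$ for $v\in V$. From state $i$ with registers $(k,0,\dots,0)$, it halts with registers $(j_i(k),0,\dots,0)$. It halts in $h_v$ if $j_i(k)=v\in V$, and in $h$ otherwise.

Consider projections $Y_a(n)$, one for each state $a$ and each $n\in\mathbb N^g$, subject to these conditions.

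* **(G1)** $Y_a(n)=Y_{a'}(n')$ whenever one step leads from $(a,n)$ to $(a',n')$.
* **(G2)** $Y_1(n)+Y_2(n)+Y_3(n)=1$ whenever $n_2=\dots=n_g=0$.
* **(G3)** $Y_{h_v}(n)=e_v$.

This system has the same range as Eq. (10). Given $Y$, put $F_j=Y_h(j,0,\dots,0)$ for $j\notin V$. Given $F$, define $Y_a(n)$ by following the run from $(a,n)$. Its value is $e_v$ if the run halts in $h_v$, is $F_j$ if the run halts in $h$ with $j$ in the first register, and is $0$ if the run never halts.

**Step 3: the finite system.** Take counters $(m^{(c)},t_c,s_c,b_c)$ for $c=0,\dots,g$. Require variables of different counters to commute, and require all counter variables to commute with the $e_v$. For each state $a$, add a projection $y_a$ that commutes with the variables of counter $0$.

In the relations below, each product of projections is named by an auxiliary variable, and its factors are required to commute.

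For an instruction that increments register $c$ and passes from $a$ to $a'$, impose
$$(1-m^{(c)})\,t_cy_at_c^\dagger=(1-m^{(c)})\,y_{a'}.\tag{11}$$
For an instruction that tests register $c$, passing from $a$ to $a'$ on zero and otherwise decrementing and passing to $a''$, impose
$$m^{(c)}y_a=m^{(c)}y_{a'},\qquad(1-m^{(c)})\,y_a=(1-m^{(c)})\,t_cy_{a''}t_c^\dagger.\tag{12}$$
With $\mu=m^{(2)}\cdots m^{(g)}$, impose
$$\mu y_1+\mu y_2+\mu y_3=\mu,\qquad y_{h_v}=e_v.\tag{13}$$

Finally, for each $c\ge1$ and each $u\in\{t_c,t_c^\dagger\}$, add a projection $z$. Require it to commute with every $y_a$ and to satisfy
$$m^{(0)}z=m^{(0)}m^{(c)},\qquad(1-m^{(0)})\,z=(1-m^{(0)})\,(ut_0)z(ut_0)^\dagger.\tag{14}$$
These last relations will encode infinitely many commutation conditions.

**Step 4: a solution of (G1)–(G3) gives a solution of the finite system.** Tensor the algebra containing the $Y_a(n)$ with $g+1$ copies of the counter from Lemma 8. The result is embeddable. Put
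$$y_a=\sum_{n\in\mathbb N^g}\ell^{(1)}_{n_1}\cdots\ell^{(g)}_{n_g}\,Y_a(n),\qquad z=\sum_{k\ge0}\ell^{(0)}_k\,u^km^{(c)}u^{-k}.$$
These are projections. All the $m^{(c)}_i$ commute with each other and with all $Y_a(n)$, and $y_a$ acts trivially on counter $0$. This gives the required commutation relations. By Eq. (9), conditions (G1)–(G3) give Eqs. (11)–(13), and $z$ satisfies Eq. (14). The traces of the $e_v$ are unchanged.

**Step 5: a solution of the finite system gives a solution of (G1)–(G3).** We first show that
$$\ell_k^{(0)}z=\ell_k^{(0)}u^km^{(c)}u^{-k}\qquad(k\ge0).\tag{15}$$
The case $k=0$ is part of Eq. (14). For the induction step, use Eqs. (9) and (14) and the fact that $u$ and $m^{(c)}$ commute with counter $0$:
$$\ell_{k+1}^{(0)}z=(1-m^{(0)})\,(ut_0)\,\ell_k^{(0)}z\,(ut_0)^\dagger=\ell_{k+1}^{(0)}u^{k+1}m^{(c)}u^{-k-1}.$$

Now $y_a$ commutes with $z$ and with $\ell_k^{(0)}$. By Eq. (15), the commutator $T=[y_a,u^km^{(c)}u^{-k}]$ satisfies $\ell^{(0)}_kT=0$. Since $T$ commutes with counter $0$, Eq. (8) gives
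$$0=\tau(T^\dagger T\ell_k^{(0)})=2^{-k-1}\tau(T^\dagger T),$$
so $T=0$. Thus $y_a$ commutes with $m_i^{(c)}$ for every $i\in\mathbb Z$ and every $c\ge1$. The same holds for all conjugates of $y_a$ by $t_1,\dots,t_g$.

Fix $N$, write $t^n=t_1^{n_1}\cdots t_g^{n_g}$, and define
$$\pi=\prod_{c=1}^g m_0^{(c)}(1-m_{-1}^{(c)})\cdots(1-m_{-N}^{(c)}),\qquad Y_a(n)=\pi\,t^{-n}y_at^n$$
for $n\in\{0,\dots,N\}^g$. These $Y_a(n)$ are projections in the corner defined by $\pi$. Applying Eq. (8) to each counter in turn gives $\tau(\pi)>0$ and $\tau(\pi e_v)=\tau(\pi)\tau(e_v)$.

Conjugation by $t^{-n}$ sends $m^{(c)}$ to $m^{(c)}_{-n_c}$. In the corner, this projection equals the identity if $n_c=0$ and vanishes if $1\le n_c\le N$.

Conjugate Eqs. (12) and (13) by $t^{-n}$, and conjugate Eq. (11) by $t^{-n'}$, where $n'$ is the register vector after the increment. Multiplying by $\pi$ gives every condition in (G1)–(G3) whose configurations lie in the box $\{0,\dots,N\}^g$, with $\pi e_v$ in place of $e_v$.

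Set $Y_a(n)=0$ outside the box, and take an ultraproduct of the corners as $N\to\infty$. By (F1), this yields an embeddable solution of all of (G1)–(G3), with the original values of $\tau(e_v)$. ∎

## Appendix E: Proof of Theorem 3

We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$ [11]. From a Turing machine $M$ one can compute a finite two-player game with two properties.

* If $M$ halts, the game is won with probability $1$ by projective measurements on a finite-dimensional maximally entangled state.
* If $M$ does not halt, every finite-dimensional quantum strategy wins with probability at most $1/2$.

**Lemma 10.** *From a rational half-space $\Lambda$ and a machine $M$ one can compute a finite system whose range is $\Delta_V$ if $M$ halts, and $\Delta_V\cap\Lambda$ otherwise.*

*Proof.* Introduce a projection $f$, and one projection for each question–answer pair of each player. Require the projections for each question to sum to $f$. For each losing pair of answers to a pair of questions that can be asked, require the two corresponding projections to be orthogonal.

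If $M$ halts, these relations have a matrix solution with $f=1$, obtained by transposing the second player's measurements.

If $M$ does not halt, every solution has $f=0$. Otherwise (F1) and (F2), applied to the corner defined by $f$, would give matrix measurements for which the normalized traces of all losing products tend to zero. On maximally entangled states these would win with probability tending to $1$.

On $\Delta_V$, write $\Lambda$ as $\sum_v\alpha_vr_v\le\theta$, with integers $0\le\alpha_v,\theta\le2^k$. This is possible by clearing denominators and adding a common constant. Add a counter that commutes with the $e_v$, and read $m_0,\dots,m_{k-1}$ as the bits of an integer $J$. Define the projections
$$L=\sum_ve_v\,1[J<\alpha_v],\qquad L'=1[J<\theta].$$
By Eq. (8), $\tau(L)=2^{-k}\sum_v\alpha_v\tau(e_v)$ and $\tau(L')=2^{-k}\theta$.

Add a unitary $u$. Require $uLu^\dagger$, $L'$ and $f$ to commute and to satisfy
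$$uLu^\dagger\le L'\vee f.$$
If $M$ halts, take $f=u=1$. The traces of the $e_v$ are then unrestricted.

If $M$ does not halt, then $f=0$, which forces $\tau(L)\le\tau(L')$. Conversely, when this inequality holds, set $f$ and the game variables to zero. A suitable $u$ exists because $\mathcal R^{\mathcal U}$ is a finite factor. ∎

*Proof that (a) implies (b).* Apply Lemma 10 to each pair $(\Lambda_i,M_i)$ in Eq. (5). Proposition 9 gives one finite system with range $C$. Lemma 7 converts it into the required preparation.

*Proof that (b) implies (a).* By Theorem 2, $C=\{(dp_v)_{v\in V}:p\in\mathcal Z\}$, which is compact and convex. The matrices $\Psi_x$ have rational entries.

For each rational half-space $\Lambda=\{r:\alpha\cdot r\le\theta\}$ and each $k\ge1$, define a machine $M_{\Lambda,k}$. It searches through families of projections $P_x$ of all finite sizes with entries in $\mathbb Q(i)$. It halts when it finds one with
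$$\Big\Vert\sum_x\Psi_x\otimes P_x-1\Big\Vert_2<\frac1k,\qquad\sum_{v\in V}\alpha_v\tau(P_v)>\theta-\frac1k,$$
where the trace and the 2-norm are normalized.

Such projections are dense among all matrix projections. By (F2), if some $M_{\Lambda,k}$ never halts, then $C\subseteq\Lambda$. If $M_{\Lambda,k}$ halts for every $k$, an ultraproduct gives a point $r\in C$ with $\alpha\cdot r\ge\theta$.

Hence every rational half-space whose inequality is strict on $C$ is paired with a machine that never halts. A compact convex set is the intersection of such half-spaces. The pairs $(\Lambda,M_{\Lambda,k})$ therefore present $C$ in the form of Eq. (5). ∎
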